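# Innovation Representation of Stationary Processes: A Binary Process May Require Innovations of Infinite Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a stationary finite-alphabet process is the output of a causal, time-invariant system driven by i.i.d. innovations. We ask how small the entropy of the innovations can be made if the law of the output must be preserved exactly. For non-causal systems, and for causal representations of mixing Markov chains, the answer is the entropy rate. We show that in general the entropy rate gives no upper bound at all. Every nonconstant i.i.d. source has a binary causal output, of arbitrarily small entropy rate, that no i.i.d. source of smaller entropy can produce through a causal, time-invariant system. In particular, some binary process can be represented with continuous innovations but not with innovations over any finite alphabet. In contrast, if the system may also read the entire past of its own output, then innovations at the entropy rate suffice for every stationary ergodic finite-alphabet process.

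## I. Introduction

Consider a stationary process $X=(X_t)_{t\in\mathbb Z}$ over a finite alphabet, and write $X^t=(\dots,X_{t-1},X_t)$. We would like to describe it as

$$X_t=g(Y^t),\tag{1}$$

where $Y$ is an i.i.d. *innovation process* and $g$ is a fixed measurable function. This problem goes back to Wiener [2] and Rosenblatt [3], who worked with continuous innovations. A representation need not exist, even if the remote past of $X$ is trivial [4].

Painsky, Rosset and Feder [1] studied a sequential version of the problem, for processes that start at time 1. They showed that continuous innovations always suffice there, and asked how small the alphabet and the entropy of a discrete innovation can be. For a Markov source and a system that reads one innovation at a time, they arrived at the minimum entropy coupling problem. In this work we take up their question in the stationary regime and optimize over all causal systems, with unlimited memory. If continuous innovations represent $X$, do finite-alphabet innovations represent it as well, and at what entropy?

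The entropy rate $h(X)$ is an obvious lower bound, and earlier results suggest that it should be the answer. If $g$ may read the future of $Y$, Ornstein's theory [5] shows that every representable process is representable at entropy exactly $h(X)$. If $g$ is two-sided and finitary, meaning that it reads a finite but random number of inputs, Meyerovitch and Spinka [6] showed that any entropy above $h(X)$ suffices. For causal systems, the entropy rate is attained when $X$ is i.i.d. (Sinai [7]), when it is a Markov chain with positive transitions (Ornstein and Weiss [8]), and when it is any mixing Markov chain (Propp [9]). We are not aware of an earlier example in which (1) is feasible but the entropy rate cannot be approached.

Our main result is that the gap can be arbitrary, and even infinite, for binary processes (Theorem 1). It follows that the minimal innovation entropy can take any value between a given positive entropy rate and infinity (Corollary 1). We also show that the gap comes entirely from the requirement that $X$ be recoverable from $Y$ alone. It disappears for every ergodic finite-alphabet process once the system is given its past outputs (Theorem 2).

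## II. Problem Formulation

All processes are indexed by $\mathbb Z$ and take values in standard Borel spaces. Logarithms are to base 2. We write $(s,t]$ for an interval of integers and $X_I$ for the restriction of $X$ to an interval $I$. The entropy $H(Y_0)$ is the supremum of the entropies of finite-valued functions of $Y_0$, so it is infinite for a continuous variable.

We distinguish two requirements on an i.i.d. process $Y$:

(a) $Y$ *drives* $X$ if $(g(Y^t))_{t\in\mathbb Z}$ has the law of $X$ for some measurable $g$.

(b) $Y$ *drives $X$ with feedback* if the two can be realized as a jointly stationary pair in which $Y_t$ is independent of $(X^{t-1},Y^{t-1})$ and $X_t=g(Y^t,X^{t-1})$.

For processes that start at time 1, as in [1], a recursion like (b) recovers $X$ from $Y$ by induction. A stationary process has no first step, so the two requirements differ. Unlike [1], we let $g$ read all past innovations, and we do not ask that $Y$ be computed sequentially from $X$.

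If some i.i.d. process drives $X$, we define the *innovation entropy*

$$H^*(X)=\inf\{H(Y_0): Y \text{ is i.i.d. and drives } X\}.$$

Stationary coding does not increase the entropy rate, so $H^*(X)\ge h(X)$.

We measure the memory of a system $X_t=f(U^t)$, with $U$ i.i.d., in the manner of [10]. Let $\delta(\ell)$ be the probability that $X_0$ changes when $U^{-\ell}$ is replaced by an independent copy.

**Theorem 1.** *Let $U$ be a nonconstant i.i.d. process, of finite or infinite entropy, and let $\varepsilon>0$. There is a binary process $X_t=f(U^t)$ such that:*

1. *$h(X)<\varepsilon$.*
2. *$\delta(\ell)=O\big((\log\ell)^7/\ell\big)$.*
3. *Every i.i.d. process $Y$ that drives $X$ satisfies $H(Y_0)\ge H(U_0)$.*

*Hence $H^*(X)=H(U_0)$. In particular, if $U_0$ is uniform on $[0,1]$, then no i.i.d. process of finite entropy drives $X$.*

The idea is as follows. The process keeps a hidden collection of *traps*, which are patterns that it will not emit in the near future. At rare moments, called *alarms*, it announces a trap. A system with little input entropy would like to decide on traps only when an announcement is due. However, the alarm times depend chaotically on the past, at all scales. A system that is not always ready must alter its output in response to the alarms. This alters later alarms at a shorter scale, and so on, so that the system never forgets its remote past. This is impossible under (1). The system must therefore account for traps at all times, which takes the full entropy of $U$.

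We borrow three ideas. Comparing two copies with independent remote pasts is a standard device in the theory of filtrations [11]. Bramson and Kalikow [12] pass information down through a sequence of scales. Lemma 2(c) is a variant of the two-source extraction property of random functions, due to Chor and Goldreich [13].

## III. Innovation Representation without Feedback – the Construction

We first build a process $V=(B,R)$ with values in $\{0,1,2\}\times\{0,1\}$, and then recode it in binary.

Fix an integer $\Delta\ge2$ such that

$$\tfrac2\Delta\log\big((2\Delta+1)(\Delta+1)\big)<\min\{\varepsilon,\tfrac12\}.\tag{2}$$

A sequence is *sparse* if its nonzero symbols are at least $\Delta$ apart. Let $\mathcal U$ be the alphabet of $U$, and choose $\mathcal U_0\subset\mathcal U$ with $0<P(U_0\in\mathcal U_0)<1$. Set $C_t=1$ if $U_t$ lies in $\mathcal U_0$ and the preceding $\Delta-1$ inputs do not. Otherwise set $C_t=0$. Then $C$ is sparse and $c=P(C_0=1)\in(0,\frac12]$.

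The variables $C_{s+\Delta},C_{s+2\Delta},\dots$ are i.i.d. and independent of $U^s$. Thus, for every word $a$,

$$P(C_{(s,s+n]}=a\mid U^s)\le\xi_n:=(1-c)^{\lfloor n/\Delta\rfloor}.\tag{3}$$

The same bound applies to the event that $C_{(s,s+n]}$ equals the word at a given earlier position, possibly overlapping it. Indeed, given $U^s$, this equality determines the word.

### A. Traps

Let $\mathcal A_n$ be the set of sparse binary words of length $n$ that end in 1.

**Lemma 1.** *There are numbers $0\le H_n\to H(U_0)$ and, for all large $n$, measurable maps $\Gamma_n$ from $\mathcal U^n$ to the subsets of $\mathcal A_n$, such that $M^n_s=\Gamma_n(U_{(s-n,s]})$ satisfies:*

(a) *$P(C_{(t-n,t]}\in M^n_{t-2n})\le3n^{-2}$.*

(b) *$P(M^n_s\cap D=\emptyset)\le2^{-nH_n}$ for every $D\subset\mathcal A_n$ with $|D|\ge n^4$.*

The proof is given in Appendix A. The words in $M^n_s$ are the traps laid at time $s$. Choose $n_0\ge\Delta$ so that the lemma applies for $n\ge n_0$ and $\sum_{n\ge n_0}3n^{-2}<c$. Define

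$$B_t=\begin{cases}0,&C_t=0,\\ 2,&C_{(t-n,t]}\in M^n_{t-2n}\text{ for some }n\ge n_0,\\ 1,&\text{otherwise.}\end{cases}$$

Then $B$ is sparse, $B_t$ determines $C_t$, and $b=P(B_0=1)>0$. For $a\in\mathcal A_n$, let

$$O_u(a)=\{C_{(u,u+n]}=a,\ B_{u+n}=1\}.$$

By construction,

$$a\in M^n_{u-n}\quad\Longrightarrow\quad O_u(a)\text{ does not occur.}\tag{4}$$

### B. Tests

A *test* is a tuple $\tau=(n;D_1,\dots,D_L)$ with $n\ge n_0$ and $D_i\subset\mathcal A_n$. When run from time $s$, it writes binary symbols on $(s,s+(L+1)n]$ as follows.

Let $i$ be the first index for which $M^n_{s+in}\cap D_i$ is nonempty. The test writes the lexicographically first word of this intersection on $(s+in,s+(i+1)n]$, and writes zeros elsewhere. If there is no such $i$, the test is *silent* and writes only zeros.

The sets $M^n_{s+in}$ are independent. By Lemma 1(b), the probability of silence satisfies

$$q(\tau)\le2^{-nH_n\,\#\{i\,:\,|D_i|\ge n^4\}}.\tag{5}$$

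There are countably many tests. The *program* runs all of them in a fixed order, with $\Delta$ zeros before each. Let $Z_{t,u}$ be the symbol written at time $u>t$ by the program started at time $t$. This symbol is a function of $U_{(t,u]}$, and the output of the program is sparse.

### C. Alarms

For each level $k\ge1$, put $m=m_k=4^k$. We will choose a function $F_k:\{0,1,2\}^{14m}\to\{0,1\}$, and say that there is an *alarm* $(k,t)$ if

$$F_k(B_{(t-14m,t]})=1.$$

This alarm is *active* on $(t,t+k]$. Among the alarms active at time $u$, the one with the largest $k$, and then the largest $t$, is said to *hold* $u$. An alarm is *clean* if it holds all of $(t,t+k]$.

Put $\tilde R_u=Z_{t,u}$ if $(k,t)$ holds $u$, and $\tilde R_u=0$ if no alarm does. Let $R_u=1$ exactly when $\tilde R_u=1$ and the preceding $\Delta-1$ symbols of $\tilde R$ are zero. Then $R$ is sparse. If an alarm $(k,t)$ holds all of $(t,u]$, then $R$ agrees there with the program started at $t$.

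The process $V=(B,R)$ is a causal, time-invariant function of $U$. Notice that the alarms, and the question of which alarm holds time $u$, are determined causally by $B$ alone.

To state the required properties of $F_k$, define

$$I_k=(-4m,-m],\qquad J_k=(-3m,-2m],\qquad K_k=2^{4k^2}.$$

The interval $I_{k+1}$ immediately precedes $I_k$. At level $k$ we use the following terms.

- A *row* is a ternary word $x$ on $(-17m,-4m]$. Its *core* is its restriction to $I_{k+1}$.
- A *column* is a pair $(y,G)$, where $y$ is a ternary word on $(-4m,-2m]$ and $G\subset J_k$. Its *core* is $y_{(-4m,-3m]}$.
- The word $y$ is *aperiodic* if its subwords $y_{(t-m,t]}$, $t\in J_k$, are distinct.
- A row and a column form a *deficient* pair if $y$ is aperiodic and the concatenation $xy$ produces fewer than $k^3|G|/m-k^{11/4}$ level-$k$ alarms at times in $G$.

**Lemma 2.** *The functions $F_k$ can be chosen so that:*

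(a) *Almost surely, finitely many alarms are active at each time. The process $V$ has $\delta(\ell)=O((\log\ell)^7/\ell)$.*

(b) *Almost surely, for all large $k$, the word $B_{(-4m,-2m]}$ is aperiodic and every level-$k$ alarm in $J_k$ is clean. Moreover, for every test $\tau$, at most $(q(\tau)+o(1))k^3$ of these alarms start a program in which $\tau$ is silent.*

(c) *For all large $k$, the following holds. If $\alpha$ and $\beta$ are sub-probability measures on rows and on columns, and each gives mass at most $1/K_{k+1}$ to every core, then*

$$(\alpha\otimes\beta)(\text{deficient pairs})\le27m^3/K_{k+1}.$$

The proof is given in Appendix B. We fix such functions from now on.

### D. Reduction to a Binary Alphabet

Let $\Omega$ be the subshift of all sequences over $\{0,1,2\}\times\{0,1\}$ whose two tracks are sparse. It has at most $(2\Delta+1)(\Delta+1)$ words of length $\Delta$. By (2), its topological entropy is less than $\min\{\varepsilon,\frac12\}$, and it has at most $2^{n/2}$ points of least period $n$ for $n\ge\Delta$. Its only point of smaller period is the zero sequence. The full binary shift has at least $2^{n-1}$ points of least period $n$.

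Krieger's embedding theorem [14] states that a subshift embeds in a full shift if it has smaller topological entropy and, for every $n$, no more points of least period $n$. We therefore obtain a sliding block code from $\Omega$ into binary sequences, with a sliding block inverse. Delay this code so that it is causal, and let $X$ be the image of $V$.

Then $h(X)=h(V)<\varepsilon$, and $X$ inherits the bound on $\delta(\ell)$. This proves parts 1 and 2 of Theorem 1. Any $Y$ that drives $X$ also drives a delayed copy of $V$, which has the law of $V$. It remains to prove part 3 for $V$.

## IV. Innovation Representation without Feedback – the Lower Bound

Throughout this section, $Y$ is an arbitrary i.i.d. process and $V_t=g(Y^t)$ has the law constructed above. The input $U$ and its traps are no longer available. We may use only properties of the law of $V$.

### A. The Words That Remain Possible

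Choose $w$ and a binary sliding block function $\hat C_t$ of $Y_{(t-w,t]}$ with $P(\hat C_0\ne C_0)\le c/5$. Call an interval of length $n$ *regular* if $C$ and $\hat C$ differ on it in at most $2cn/5$ places. By the ergodic theorem, $(0,n]$ is regular with probability tending to one, and almost surely $(-4m_k,-3m_k]$ is regular for all large $k$.

**Lemma 3.** *There is $\zeta>0$ such that, for all large $n$ and every word $a$,*

$$P\big(C_{(s,s+n]}=a,\ (s,s+n]\text{ is regular}\ \big|\ Y^s\big)\le2^{-\zeta n}.$$

*Proof.* Count the disagreements between $\hat C$ and $a$ on $(s+w,s+n]$. On the event in question, the count is at most $2cn/5$. The count is a function of $Y_{(s,s+n]}$, its mean is at least $(4c/5)(n-w)$, and changing one input changes it by at most $w$. The bounded differences inequality gives the claim. ∎

For $n\ge n_0$, put $\rho=2^{-n}b/2$ and define

$$\pi_u(a)=P(O_u(a)\mid Y^u),\qquad\Sigma_u=\{a\in\mathcal A_n:\pi_u(a)\ge\rho\}.$$

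We suppress the dependence on $n$ in this notation.

**Lemma 4.** *$P(|\Sigma_0|\ge n^4)\to1$ as $n\to\infty$.*

*Proof.* We have $P(B_n=1\mid Y^0)=\sum_a\pi_0(a)$, and the words outside $\Sigma_0$ contribute at most $b/2$. By Lemma 3,

$$P(B_n=1\mid Y^0)\le\frac b2+|\Sigma_0|\,2^{-\zeta n}+P\big((0,n]\text{ is not regular}\mid Y^0\big).$$

The left side has the law of $P(B_0=1\mid Y^{-n})$, which tends to $b$ by reverse martingale convergence and Kolmogorov's zero-one law. The last term tends to zero in probability. Hence $|\Sigma_0|\ge2^{\zeta n}b/4$ with probability tending to one. ∎

### B. The Main Inequality

**Proposition 1.** *For every test $\tau=(n;D_1,\dots,D_L)$,*

$$p(\tau):=P(\Sigma_{in}=D_i\text{ for }i=1,\dots,L)\le q(\tau).$$

For the original system, with $Y=U$, this follows at once from (4). The point is that it holds for every system that produces $V$.

*Proof.* Write $p=p(\tau)$ and $q=q(\tau)$, and suppose that $p-q=4\eta>0$.

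*Step 1: typical behavior at each scale.* In the program started at time $t$, the test $\tau$ occupies $(t+d,t+d']$, where $d$ is fixed and $d'=d+(L+1)n$. For $k\ge d'$, call an alarm $(k,t)$ *useful* if it is clean and $R$ is not identically zero on this interval. Let

$$G_k=\{t\in J_k:\Sigma_{t+d+(i+1)n}=D_i\text{ for }i=1,\dots,L\}.$$

Let $\mathcal E_k$ be the event that:

- $(-4m,-3m]$ is regular and $B_{(-4m,-2m]}$ is aperiodic;
- $|G_k|\ge(p-\eta)m$;
- at most $(q+\eta)k^3$ level-$k$ alarms in $J_k$ fail to be useful.

For large $k$, this event is determined by $Y^{-m}$. By the ergodic theorem and Lemma 2(b), almost surely $\mathcal E_k$ holds for all large $k$. Lemma 2(b) applies because aperiodicity and the third condition concern $V$ alone.

*Step 2: two copies.* Fix $T$. Obtain $Y'$ from $Y$ by replacing $Y^{-T}$ with an independent copy, and use primes for objects computed from $Y'$. Given $\mathcal F=\sigma(Y_t:t>-T)$, the processes $Y$ and $Y'$ are independent and identically distributed. Define

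$$\mu_k(z)=P(B_{I_k}=z,\ \mathcal E_k\mid\mathcal F),\qquad\mathcal S_k=\{\mu_k(B'_{I_k})\le1/K_k\}.$$

Informally, $\mathcal S_k$ says that the shared inputs leave the output on $I_k$ highly uncertain. The function $\mu_k$ depends only on the shared inputs up to time $-m$, so $\mathcal S_k$ is determined by $(Y')^{-m}$. When $m\ge T$, inequality (3) gives $\mu_k(z)\le\xi_m$. Thus $\mathcal S_k$ holds for all sufficiently large $k$.

Put $\mathcal H_k=\mathcal S_{k+1}\cap\mathcal E'_{k+1}\cap\mathcal E'_k$. We will show that

$$P(\mathcal H_k\setminus\mathcal S_k)\le\gamma_k:=K_k\left(\frac{27m^3}{K_{k+1}}+(1-\rho)^{\eta k^3/n}\right)\tag{6}$$

for all $k$ above a threshold that does not depend on $T$. By Markov's inequality and conditional independence,

$$P(\mathcal H_k\setminus\mathcal S_k)\le K_k\,E\big[\mu_k(B'_{I_k})\mathbf 1_{\mathcal H_k}\big]=K_k\,P\big(\mathcal H_k\cap\mathcal E_k\cap\{B_{I_k}=B'_{I_k}\}\big).\tag{7}$$

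We split the last event according to whether the row $x=B'_{(-17m,-4m]}$ and the column $(y,G)=(B_{(-4m,-2m]},G_k)$ form a deficient pair.

*Step 3: the deficient case.* Condition on $Y^{-4m}$. The row and the event $\mathcal S_{k+1}\cap\mathcal E'_{k+1}$ are determined by $(Y')^{-4m}$. The column and $\mathcal E_k$ are determined by $Y$. These two groups are conditionally independent, since the inputs after time $-4m$ are independent of both pasts.

Let $\alpha$ be the conditional law of the row, restricted to $\mathcal S_{k+1}\cap\mathcal E'_{k+1}$. Conditioning on $Y^{-4m}$ and conditioning on $\mathcal F$ fix the same coordinates of $(Y')^{-4m}$. Hence $\alpha$ gives a core $z$ the mass

$$\mu_{k+1}(z)\,\mathbf 1\{\mu_{k+1}(z)\le1/K_{k+1}\}\le1/K_{k+1}.$$

Let $\beta$ be the conditional law of the column, restricted to $\mathcal E_k$. By Lemma 3, it gives each core mass at most $2^{-\zeta m}\le1/K_{k+1}$. By Lemma 2(c), the deficient case has probability at most $27m^3/K_{k+1}$.

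*Step 4: the remaining case.* On the event in (7), we have $xy=B'_{(-17m,-2m]}$, and $y$ is aperiodic. If the pair is not deficient, the number of useful level-$k$ alarms of the primed copy at times in $G_k$ is at least

$$(p-\eta)k^3-k^{11/4}-(q+\eta)k^3\ge\eta k^3.$$

Consider one such alarm $(k,t)$. For some $i$, the track $R'$ displays a word $a\in D_i$ on $(u-n,u]$, where $u=t+d+(i+1)n$. The event

$$\{\text{alarm }(k,t)\text{ holds all of }(t,u],\ \ R_{(u-n,u]}=a\}$$

is determined by $V^u$. In the original construction it implies $a\in M^n_{u-n}$, so by (4) it is almost surely disjoint from $O_u(a)$. This is a property of the law of $V$. Therefore $\pi'_u(a)=0$ almost surely whenever the event occurs in the primed copy. On the other hand, $t\in G_k$ gives $a\in\Sigma_u$.

Call $u$ a *conflict* if some $a\in\Sigma_u$ has $\pi'_u(a)=0$. Clean alarms hold disjoint intervals, so we have found at least $\eta k^3$ conflicts in $(-3m,-2m+d']$. For large $k$, each of them satisfies $(u,u+n]\subset I_k$.

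Whether $u$ is a conflict is determined by $(Y^u,(Y')^u)$, and the later inputs of both copies are independent of this joint past. At a conflict, $O_u(a)$ thus has conditional probability at least $\rho$, while $O'_u(a)$ has conditional probability zero. So $B$ and $B'$ differ on $(u,u+n]$ with conditional probability at least $\rho$.

Take the first conflict after $-3m$, then the first conflict at least $n$ steps later, and so on. These are stopping times. In the present case at least $\eta k^3/n$ of them fall in $(-3m,-2m+d']$, and none is followed by a disagreement within $n$ steps. This has probability at most $(1-\rho)^{\eta k^3/n}$. Together with Step 3 and (7), this proves (6).

*Step 5: the contradiction.* The first term of $\gamma_k$ is $O(4^{-k})$, and the second is $2^{4k^2-\Omega(k^3)}$. We can therefore choose a large $j$, independently of $T$, such that

$$\sum_{k\ge j}\gamma_k+P\Big(\bigcup_{k\ge j}\mathcal E_k^c\Big)<\frac14.$$

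Suppose that $\mathcal S_j$ fails while $\mathcal E'_k$ holds for all $k\ge j$. Then $\mathcal H_k\setminus\mathcal S_k$ occurs at the largest $k$ for which $\mathcal S_k$ fails. Hence $P(\mathcal S_j^c)<1/4$, and

$$P(B_{I_j}=B'_{I_j},\ \mathcal E_j)=E\,\mu_j(B'_{I_j})\le\frac14+\frac1{K_j}\le\frac12$$

for every $T$. However, $B_{I_j}$ is a finite-valued function of $Y$, so it can be approximated in probability by functions of finitely many inputs. Thus $P(B_{I_j}=B'_{I_j})\to1$ as $T\to\infty$, and the left side tends to $P(\mathcal E_j)>3/4$. This is a contradiction. ∎

### C. The Entropy Bound

Every value of $(\Sigma_n,\dots,\Sigma_{Ln})$ defines a test. Proposition 1 and (5) bound the probability of that value, and give

$$H(\Sigma_n,\dots,\Sigma_{Ln})\ge L\,nH_n\,P(|\Sigma_0|\ge n^4).$$

The finite-valued sequence $(\Sigma_{in})_{i\in\mathbb Z}$ is a stationary coding of the consecutive $n$-blocks of $Y$. Its entropy rate is therefore at most $nH(Y_0)$. Letting $L\to\infty$, we obtain

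$$H(Y_0)\ge H_n\,P(|\Sigma_0|\ge n^4).$$

By Lemmas 1 and 4, the right side tends to $H(U_0)$ as $n\to\infty$. This completes the proof of Theorem 1. ∎

## V. Innovation Representation with Feedback

The contradiction in Step 5 rests on the fact that a system of the form (1) forgets its remote past. A system with feedback need not do so, and this removes the obstruction.

**Theorem 2.** *Let $X$ be a stationary ergodic process over a finite alphabet, and let $Y$ be a nonconstant i.i.d. process over a finite alphabet. Then $Y$ drives $X$ with feedback if and only if $H(Y_0)\ge h(X)$.*

The proof is given in Appendix C. No mixing assumption is needed, and the case of equality is included. The theorem gives no bound on the delay needed to compute $Y$ from $X$.

## VI. Applications

### A. The Possible Values of the Innovation Entropy

A nonconstant finite-alphabet process of the form (1) satisfies $0<h(X)\le H^*(X)$. There is no other relation between the two quantities.

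**Corollary 1.** *For every $0<h<\infty$ and $h\le H\le\infty$, some finite-alphabet process of the form (1) has entropy rate $h$ and innovation entropy $H$.*

*Proof.* If $H=h$, take an i.i.d. process. Otherwise choose $U$ with $H(U_0)=H$, and let $X$ be given by Theorem 1 with $\varepsilon=h$. Choose a finite-valued $\phi$ with $H(\phi(U_0))>h$.

The law of $U^0$ is nonatomic, so there is an increasing family of sets $\Lambda_s$ of probability $s\in[0,1]$. Put $W_t=\phi(U_t)$ if $U^t\in\Lambda_s$, and let $W_t$ be a blank symbol otherwise. By Fano's inequality, $h(X,W)$ is continuous in $s$. It is below $h$ at $s=0$ and above $h$ at $s=1$, so it equals $h$ for some $s$. The process $U$ drives the pair $(X,W)$, and any process that drives the pair drives $X$. ∎

### B. State-Space Models and Causal Inference

Consider a model $S_t=\phi(S_{t-1},Y_t)$ with output $\psi(S_t)$, i.i.d. noise and an arbitrary state space. Call it *stable* if its output at time 0, when it is started from a fixed state at time $-T$, converges in probability as $T\to\infty$. The limiting output has the form (1). By Theorem 1, some binary process driven by continuous noise is not the limiting output of any stable model whose noise has finite entropy. By Theorem 2, a biased coin drives the same process with feedback.

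Entropic causal inference [15] prefers the model whose exogenous noise has the least entropy. Suppose that this principle is applied to a stationary ergodic finite-alphabet series, allowing mechanisms with unlimited memory. Under requirement (b), the score is the entropy rate. It is the same in both directions of time, so it cannot distinguish them. Under requirement (a), the score is not bounded by any function of the alphabet size and the entropy rate.

## VII. Discussion

We have shown that causality can have an unbounded cost in randomness. A binary process may carry arbitrarily little information and still need the full entropy of the source that generated it. A non-causal system, or a system with feedback, needs only the entropy rate.

Theorem 1 concerns exact representation. If a positive symbol error probability is allowed, a finite alphabet always suffices, since $f$ can be approximated by a function of finitely many quantized inputs. The system in Theorem 1 is obtained by random selection and is not explicit, and we have not optimized the power of the logarithm. It remains to find an expression for $H^*(X)$ in terms of the law of $X$.

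## Appendix A

We prove Lemma 1. Fix $0\le H'<H(U_0)$. By a diagonal argument, it suffices to construct $\Gamma_n$ for all large $n$ with $H'$ in place of $H_n$.

Choose a finite-valued $\phi$ and a number $H''$ with $H'<H''<H(\phi(U_0))$. Let $W=(\phi(U_1),\dots,\phi(U_n))$. The map $\Gamma_n$ will be a function of $W$. Call a value $w$ *light* if $P(W=w)\le2^{-nH''}$. By Hoeffding's inequality, $P(W\text{ is not light})\le n^{-2}$ for large $n$.

If $w$ is not light, set $\Gamma_n(w)=\mathcal A_n$. If $w$ is light, include each $a\in\mathcal A_n$ in $\Gamma_n(w)$ with probability $n^{-2}$, independently over all pairs $(w,a)$. By Markov's inequality, with probability at least $1/2$ the selected map satisfies

$$P\big(W\text{ is light},\ C_{(2n,3n]}\in\Gamma_n(W)\big)\le2n^{-2}.$$

This gives (a).

The probability that some $n^4$ light values and some $n^4$ words have no inclusion between them is at most

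$$2^{O(n^5)}(1-n^{-2})^{n^8}\longrightarrow0.$$

Select a map that satisfies (a) and has no such configuration. If $|D|\ge n^4$, then $\Gamma_n(w)\cap D=\emptyset$ for fewer than $n^4$ values $w$, all of them light. Their total probability is at most $n^42^{-nH''}\le2^{-nH'}$. This gives (b). ∎

## Appendix B

We prove Lemma 2. Choose all values of all the functions $F_k$ independently of each other and of $U$. Each value of $F_k$ equals 1 with probability $\epsilon_k=k^3/4^k$. We show that almost every choice works. In parts (a) and (b) we average over both $F$ and $U$, and then apply Fubini's theorem. Notice that $B$ and the programs do not depend on $F$.

**Part (a).** The expected number of alarms active at a given time is $\sum_kk\epsilon_k<\infty$.

Now resample $U^{-\ell}$, for large $\ell$. The symbol $B_0$ can change only if a trap of length $n>\ell/3$ is hit in one of the two copies. By Lemma 1(a), this has probability $O(1/\ell)$. The same bound holds uniformly for $B_t$ with $-\ell/2<t\le0$.

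The symbol $R_0$ depends on the alarms active during $(-\Delta,0]$ and on their programs. There are at most $k+\Delta$ candidate alarms of level $k$. The window of $B$ read by a candidate changes with probability $O(\min\{1,4^k/\ell\})$. Given two different windows, the values of $F_k$ differ with probability at most $2\epsilon_k$. So the probability that some candidate changes its status is

$$O\Big(\sum_k(k+\Delta)\,\epsilon_k\min\{1,4^k/\ell\}\Big)=O\big((\log\ell)^5/\ell\big).$$

The programs of candidates with $k\le\log\ell$ read only unchanged inputs. An alarm of higher level is active during $(-\Delta,0]$ with probability $o(1/\ell)$. Hence $E_F\,\delta(\ell)=O((\log\ell)^5/\ell)$.

By Markov's inequality and the Borel–Cantelli lemma, almost every $F$ satisfies $\delta(2^j)\le j^72^{-j}$ for all large $j$. Finally,

$$\delta(\ell)=1-E\sum_vP(V_0=v\mid U_{(-\ell,0]})^2$$

is nonincreasing in $\ell$, so the bound extends to all large $\ell$.

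**Part (b).** By the remark after (3), aperiodicity fails with probability at most $m^2\xi_m$. This is summable in $k$.

An alarm $(k,t)$ that is not clean has a competitor $(k',t')\ne(k,t)$ with $k'\ge k$ and $|t'-t|<k'$. Given $U$, the two alarm indicators are independent, unless $k'=k$ and their windows coincide. The expected number of level-$k$ alarms in $J_k$ that are not clean is thus at most

$$m\epsilon_k\sum_{k'\ge k}2k'\epsilon_{k'}+2km\xi_m=O(k^74^{-k}).$$

This is also summable.

Fix a test $\tau$. By the ergodic theorem, almost surely $(q(\tau)+o(1))m$ times $t\in J_k$ start a program in which $\tau$ is silent. Given $U$, and assuming aperiodicity, the number of level-$k$ alarms at these times is binomial, with mean $(q(\tau)+o(1))k^3$ and variance at most $k^3$. It exceeds its mean by $k^{11/4}$ with probability at most $k^{-5/2}$. There are countably many tests, so the Borel–Cantelli lemma proves (b).

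**Part (c).** Write $K=K_{k+1}$. A pair with aperiodic $y$ reads $m$ distinct windows, one for each $t\in J_k$. By the Chernoff bound, any fixed pair is deficient with probability at most $\theta_k=\exp(-k^{5/2}/2)$. For large $k$ we have $K^2\theta_k\le1/2$.

A *rectangle* consists of at most $K$ rows with distinct cores and at most $K$ columns with distinct cores. The number of rectangles is at most

$$(3^{13m}+1)^K(3^{2m}2^m+1)^K\le2^{26mK}.$$

Fix a rectangle. For each $t\in J_k$, the window $(t-14m,t]$ contains both cores. So distinct pairs read distinct words at the same time $t$, and any given word is read by at most $m$ pairs. Each pair therefore shares a word with fewer than $m^2$ others.

Put $N=27mK$. If the rectangle has at least $Nm^2$ deficient pairs, we can greedily select $N$ of them that share no word. For any fixed $N$ pairs that share no word, the events of being deficient are independent. The probability that some rectangle has at least $27m^3K$ deficient pairs is thus at most

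$$2^{26mK}(K^2\theta_k)^N\le2^{-mK}.$$

Almost surely, this happens for only finitely many $k$.

It remains to pass from rectangles to measures. The core masses of $K\alpha$ form a vector with entries in $[0,1]$ and sum at most $K$. Such a vector is a convex combination of indicators of sets of at most $K$ cores. For each core in such a set, draw a row from $\alpha$ conditioned on that core. This expresses $K\alpha$ as an average of counting measures on sets of at most $K$ rows with distinct cores. Do the same for $\beta$, independently. The deficient pairs then have $(\alpha\otimes\beta)$-mass at most $27m^3K/K^2$. ∎

## Appendix C

We prove Theorem 2. We follow the Baire category method of Burton and Rothstein [16], which Propp [9] used for causal codes. We combine it with soft covering [17] and hashing [18]. Distances between laws are in total variation. The first step is to correct a small error in distribution causally.

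**Lemma 5.** *Let $\mu$ and $\nu$ be laws on words of length $N$ at distance at most $\theta^2$, where $0<\theta\le1$, and let $\tilde X\sim\nu$. Using independent randomness, one can produce $X\sim\mu$ so that $X_t$ reads only $\tilde X_1,\dots,\tilde X_t$ and $P(X\ne\tilde X)\le2\theta$.*

*Proof.* Write $\mu(w)$ and $\nu(w)$ for prefix probabilities. Call $w$ *safe* if $\mu(v)\ge(1-\theta)\nu(v)$ for every prefix $v$ of $w$, including $w$ itself. Put $\kappa(w)=(1-\theta)\nu(w)\mathbf 1\{w\text{ is safe}\}$, so that $\kappa\le\mu$.

With probability $1-\theta$, begin by copying $\tilde X$, and copy as long as the word read is safe. At all other steps, having written $w$, write $x$ with probability proportional to $\mu(wx)-\kappa(wx)$.

The probability of writing $w$ entirely by copying is $\kappa(w)$. Suppose that $w$ is written with total probability $\mu(w)$. Then the probability of writing $w$ and not copying at the next step is $\sum_x(\mu(wx)-\kappa(wx))$, so $wx$ is written with probability $\mu(wx)$. By induction, $X\sim\mu$.

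Let $W$ be the set of unsafe words of length $N$. Splitting it by the shortest unsafe prefix gives $\mu(W)\le(1-\theta)\nu(W)$. Hence $\nu(W)\le\theta$, and copying fails with probability at most $2\theta$. ∎

**Reduction.** Let $Q$ be the law of $Y_0$ and let $\mathcal X$ be the alphabet of $X$. Let $\mathcal J$ be the set of stationary joint laws in which $X$ has its given law, and $Y_t\sim Q$ is independent of $(X^{t-1},Y^{t-1})$. This set is nonempty, convex and weakly compact. On it, define

$$\Phi(\lambda)=H_\lambda(X_0\mid X^{-1},Y^0)=h_\lambda(X,Y)-H(Q).$$

A representation with feedback is exactly a zero of $\Phi$. At such a zero, $h(X)\le h_\lambda(X,Y)=H(Q)$, which proves necessity.

Now assume $H(Q)\ge h(X)$. The entropy rate is affine and upper semicontinuous, so each set $\{\Phi<\varepsilon\}$ is convex and open. By Baire's theorem, it suffices to show that each is dense. Almost all ergodic components of a law in $\mathcal J$ lie in $\mathcal J$, because $X$ is ergodic and invariant events are determined by the past. So it suffices to approximate an ergodic $\lambda\in\mathcal J$ by laws in $\mathcal J$ with small $\Phi$.

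**A block code.** Write $\Phi=\Phi(\lambda)$. Fix an integer $r$, let $n\to\infty$ through multiples of $r$, and put $v=n/r$. By sampling successive conditional laws, we can realize $(X^n,Y_{(0,n]})$ under $\lambda$ as

$$X_{(0,n]}=\psi(\omega,X^0,Y_{(0,n]}).$$

Here $\omega$, $X^0$ and $Y_{(0,n]}$ are independent, and the $t$-th output reads no input after $Y_t$. In probability,

$$-\tfrac1n\log\lambda(X_{(0,n]}\mid X^0,Y_{(0,n]})\to\Phi,\qquad-\tfrac1n\log\lambda(Y_{(0,n]}\mid X^n)\to\Phi+H(Q)-h(X)\ge\Phi.\tag{8}$$

To see this, apply the Shannon–McMillan theorem to $(X,Y)$, $X$ and $Y$. Conditioning on $X^0$ changes each block log-probability by an information density. Its mean absolute value is at most $I((X,Y)_{(0,n]};X^0,Y^0)+2=o(n)$.

Put $\sigma=vH(Q)$ and $K=\lceil2^{n\Phi+\sigma/2}\rceil$. A *key* is an element of $\{1,\dots,K\}$. We claim that there are seeds $\omega_1,\dots,\omega_K$, and a map $\chi$ from input words of length $n+v$ to keys, such that:

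1. Replacing $\omega$ by the seed of an independent uniform key changes the law of $(X^n,Y_{(0,n]})$ by $o(1)$.
2. Under $\lambda$, with an independent $W\sim Q^{\otimes v}$, the pair $(X^n,\chi(Y_{(0,n]},W))$ is within $o(1)$ of $X^n$ paired with an independent uniform key.

For 1, draw the seeds independently and condition on $(X^0,Y_{(0,n]})$. Consider an output of probability $\pi\ge2^{-n\Phi-\sigma/4}$. Its empirical frequency among the seeds has mean absolute error at most $\sqrt{\pi/K}\le\pi2^{-\sigma/8}$. By (8), the remaining outputs have total probability $o(1)$ on average.

For 2, draw $\chi$ uniformly at random and condition on $X^n$. By (8) and the law of large numbers, the inputs of conditional probability at most $\pi_*=2^{-n\Phi-3\sigma/4}$ have total mass $1-o(1)$ on average. The mass that they give to a key has the same mean for every key, and variance at most $\pi_*/K$. The mean absolute errors therefore sum to at most $\sqrt{K\pi_*}=o(1)$. This proves the claim.

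**Reusing the randomness.** A *round* starts from a past and a key, and reads $n+v$ fresh inputs. It writes $n$ symbols using $\psi$ and the seed of the key. It then writes $v$ *free* symbols, sampled with independent randomness from the conditional law of $X$ given the extended past. The new key is $\chi$ of the $n+v$ inputs. Conditional laws are defined arbitrarily on null sets.

Suppose that the past has the correct law and the key is uniform and independent of it. By the claim, the same holds after the round up to distance $o(1)$, and the first $n$ input-output pairs have law within $o(1)$ of $\lambda$.

Run $r$ rounds from $X^0$ and an independent uniform key, and put $N=r(n+v)$. Since $r$ is fixed, the accumulated error is $o(1)$. Apply Lemma 5 conditionally on $X^0$. We obtain a block $X_{(0,N]}$ with exactly the correct conditional law, which equals the output of the rounds with probability $1-o(1)$. Each $Y_t$ remains independent of $(X^{t-1},Y_{(0,t-1]})$.

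Given $X^0$ and the inputs, the output of the rounds is determined by the initial key and the $rv=n$ free symbols. By Fano's inequality,

$$H(X_{(0,N]}\mid X^0,Y_{(0,N]})\le\log K+n\log|\mathcal X|+o(N)=O(N/r),\tag{9}$$

where the implied constant depends only on the alphabets.

**Stationarity.** Sample the whole process $X$. Conditionally on it, draw the blocks $Y_{(jN,(j+1)N]}$, $j\in\mathbb Z$, independently, each from its conditional law given $X^{(j+1)N}$ under the construction above. Given $X^{jN}$, the earlier input blocks are independent of the next block of $(X,Y)$. Hence $Y_t\sim Q$ is independent of $(X^{t-1},Y^{t-1})$ for every $t$.

Averaging over the $N$ shifts gives a law $\lambda'\in\mathcal J$. By (9), $\Phi(\lambda')=O(1/r)$. Every marginal of $\lambda'$ of fixed length is within $O(1/r)+o(1)$ of the corresponding marginal of $\lambda$. Taking $r$ large, and then $n$ large, gives the required approximation. ∎
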